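\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\parlabel}[1]{\smallskip\noindent\textbf{#1}\hspace{0.3em}}

\begin{document}

\title{Parallel Path Progression Without Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timing guarantees for parallel real-time software rest on response time
bounds for directed-acyclic-graph (DAG) tasks. Ueter, G\"unzel, von der
Br\"uggen, and Chen proved such a bound for a DAG job on $M$ dedicated
identical processors. If the subjobs on $n\le M$ chosen paths receive lower
priority than all others, then under preemptive list scheduling the response
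time is at most the volume of a longest path plus the volume outside the
chosen paths divided by $M-n+1$.

This paper proves their theorem in one paragraph, by comparing the number of
pending subjobs with $M$. The schedule-dependent envelope path of the original
proof, and the case analysis along it, are not needed. One additional term in
the argument removes the priorities. This gives a short proof, and a slight
sharpening, of the multi-path bound of He et al.\ for arbitrary
work-conserving schedules. The provisioning rules of Ueter et al.\ for gang and
ordinary reservations follow as well, for every work-conserving dispatcher,
provided that the reservations deliver their budgets by the deadline.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Real-time applications that run on multiprocessors are commonly described by
directed-acyclic graphs (DAGs), whose vertices are sequential pieces of work
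and whose edges are precedence constraints. To certify such an application,
one needs an upper bound on its response time. Since the bound becomes part of
a safety argument, its proof should be easy to audit.

The classical bound of Graham~\cite{Graham} treats all work outside a single
path as interference. Ueter et al.~\cite{PPP} showed that $n$ paths can be
exempted at once, if their subjobs are given low priority and the remaining
work is divided by $M-n+1$ instead of the number of processors $M$. This is the
main theorem of their paper~\cite[Theorem~6]{PPP}. Their proof traces a path,
the \emph{envelope}, backwards through the schedule and shows that its pending
intervals tile the lifetime of the job. It then splits each interval into busy
and non-busy times, and treats the non-busy times in two ways, according to the
priority class of the waiting envelope subjob.

He et al.~\cite{LongPaths,MultiPath} obtained the same bound for every
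work-conserving scheduler. Their derivation is much longer. It passes through
ten lemmas and uses unit DAGs, workload swapping, virtual paths, and restricted
critical paths. To the best of our knowledge, the envelope proof is the
simplest one available so far, and the authors of~\cite{MultiPath} likewise
remark that priorities simplify the derivation.

In contrast to these proofs, ours does not trace any path through the schedule.
We start from the textbook analysis of greedy schedules, which watches the
remaining longest path and the remaining work~\cite{BL}, and we count
\emph{pending subjobs} instead of busy processors. If some subjob has to wait,
then at least $M+1$ are pending, and at most $n$ of them lie on the chosen
paths. This subtraction is the denominator $M-n+1$. It does not matter which
subjob waits, so the envelope and the distinction by priority class both
disappear.

\parlabel{Contributions.}
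\begin{itemize}
\item In Section~\ref{sec:main}, we prove the main theorem of~\cite{PPP} from
the definitions, for every collection of $n\le M$ paths and with early
completions allowed.
\item In Section~\ref{sec:wc}, we extend the argument to all work-conserving
schedules. This reproves the bound of~\cite{MultiPath} and improves it on some
DAGs (Section~\ref{sec:example}).
\item In Section~\ref{sec:hierarchical}, we derive both reservation theorems
of~\cite{PPP} from one condition on the delivered service. The dispatcher only
has to be work-conserving.
\end{itemize}
The first item is independent of the other two. For completeness,
Section~\ref{sec:collection} recovers the guarantees for greedily chosen paths.
Statement numbers and comparisons refer to the arXiv versions
of~\cite{PPP,LongPaths,MultiPath}.

\section{Task Model and Problem Description}
\label{sec:model}

We study one job $J$ of a DAG task on $M$ identical processors. The job arrives
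at time $0$, and its response time $R_J$ is the time at which it finishes.

\parlabel{DAG \& Volume.}
The subjobs of $J$ are the vertices of a finite, non-empty DAG $G=(V,E)$.
Subjob $v$ has the worst-case execution time $\vol(v)\ge 0$, and
$\vol(X):=\sum_{v\in X}\vol(v)$ for $X\subseteq V$. A \emph{path} always leads
from a source to a sink and is identified with its set of vertices. We write
$\pi_*$ for a path of maximum volume.

\parlabel{Schedule.}
A subjob is released when all of its predecessors have finished. It executes on
at most one processor at a time and finishes as soon as it has received its
actual execution time, which may be any number in $[0,\vol(v)]$. A released but
unfinished subjob is \emph{pending}. A schedule is \emph{work-conserving} if no
available processor idles while a pending subjob waits. As usual, every bounded
time range consists of finitely many half-open intervals in which the
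unfinished subjobs, the executing subjobs, and the available processors do not
change.

\begin{defn}[$n$-Path Collection~\cite{PPP}]
An \emph{$n$-path collection} $\psi$ is a list of $n$ paths of $G$, where
$1\le n\le M$. The paths may overlap or repeat. Their union is denoted by
$V_s$, and $V_s^c:=V\setminus V_s$.
\end{defn}

\begin{defn}[Parallel Path Progression Schedule~\cite{PPP}]
\label{def:ppp}
Fix priorities such that every subjob of $V_s^c$ outranks every subjob of
$V_s$. At each time, the $M$ pending subjobs of highest priority execute, or
all of them if there are fewer. Subjobs are preempted when necessary, and ties
are broken arbitrarily.
\end{defn}

A pending subjob blocks the release of all later subjobs on its paths. Hence,
as also used in~\cite{PPP}, \emph{each path contains at most one pending
subjob}.

\section{Path-Aware Response Time Analysis}
\label{sec:analysis}

\subsection{Residual DAG Concepts}

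\begin{defn}[Residual DAG]
The \emph{residual DAG} $G_t$ is the subgraph of $G$ induced by the subjobs
that are unfinished at time $t$. The \emph{weight} of $v$ in $G_t$ is $\vol(v)$
minus the time for which $v$ has executed so far. Let $L(t)$ be the largest
weight of a path of $G_t$, and let $W(t)$ be the total weight of the subjobs of
$V_s^c$ in $G_t$. Both are $0$ if $G_t$ is empty.
\end{defn}

The sources of $G_t$ are exactly the pending subjobs. Over time, weights only
decrease and vertices only disappear. So $L$ and $W$ are non-negative and
non-increasing, with $L(0)\le\vol(\pi_*)$ and $W(0)\le\vol(V_s^c)$. We say that
such a function \emph{falls at rate $\rho$} if it decreases by at least $\rho$
per time unit on the current interval of the schedule.

\subsection{Parallel Path Progression Scheduling}
\label{sec:main}

\begin{thm}[Preemptive Response Time Bound~{\cite[Theorem~6]{PPP}}]
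\label{thm:main}
For every $n$-path collection, every parallel path progression schedule on
$M\ge n$ dedicated processors satisfies
\begin{equation}
\label{eq:main}
R_J\le \vol(\pi_*)+\frac{\vol(V_s^c)}{M-n+1}.
\end{equation}
\end{thm}

\begin{proof}
Let $q:=M-n+1$, and consider a time $t$ at which $J$ is unfinished. If at most
$M$ subjobs are pending, then all of them execute. Every path of $G_t$ begins
with one of them, so $L$ falls at rate $1$. If at least $M+1$ subjobs are
pending, then at most $n$ of them lie on the $n$ chosen paths, so at least $q$
lie in $V_s^c$. Since $V_s^c$ has priority and $q\le M$, at least $q$ subjobs
of $V_s^c$ execute, and $W$ falls at rate $q$. Thus $L+W/q$ falls at rate $1$
until $J$ finishes. It is never negative, so $R_J\le L(0)+W(0)/q$.
\end{proof}

\subsection{Work-Conserving Scheduling}
\label{sec:wc}

Without priorities, all $n$ chosen paths may execute while a subjob of $V_s^c$
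waits, and then $W$ falls only at rate $M-n$. One more quantity makes up for
the missing unit. Let $L_s(t)$ be the largest weight of $\pi\cap V_s$ over all
paths $\pi$ of $G_t$, and $0$ if $G_t$ is empty. It is also non-negative and
non-increasing, and
\[
L_s(0)\le\lambda:=\max_{\pi\text{ path of }G}\vol(\pi\cap V_s)\le\vol(\pi_*).
\]
We use the potential
\[
\Phi:=(M-n)\,L+L_s+W,
\]
whose initial value is at most
\begin{align}
B&:=(M-n)\,\vol(\pi_*)+\lambda+\vol(V_s^c)\notag\\
&\phantom{:}\le (M-n+1)\,\vol(\pi_*)+\vol(V_s^c).\label{eq:B}
\end{align}
With a view to Section~\ref{sec:hierarchical}, we let the number of available
processors vary.

\begin{lem}[Progress]
\label{lem:progress}
Consider a work-conserving schedule in which $m(t)\le M$ processors are
available to $J$ at time $t$. While $J$ is unfinished, $\Phi$ falls at rate
$m(t)-n+1$.
\end{lem}

\begin{proof}
At most $n$ subjobs of $V_s$ are pending, so the following cases are
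exhaustive.
\begin{itemize}
\item \textbf{An available processor idles.}
All pending subjobs execute, so $L$ falls at rate $1$. If one of them is in
$V_s^c$, then $W$ falls at rate $1$. Otherwise every path of $G_t$ begins with
an executing subjob of $V_s$, and $L_s$ falls at rate $1$. Either way, $\Phi$
falls at rate $M-n+1\ge m(t)-n+1$.

\item \textbf{All are busy, fewer than $n$ with $V_s$.}
Then $W$ falls at rate $m(t)-n+1$.

\item \textbf{All are busy, exactly $n$ with $V_s$.}
Then $W$ falls at rate $m(t)-n$, and each of the $n$ chosen paths contains an
executing subjob. Take a path of $G_t$ that meets $V_s$, and let $u$ be its
first subjob in $V_s$. On a chosen path through $u$, the executing subjob is
$u$ or precedes $u$. Replace the part before $u$ by the segment of the chosen
path that starts at this subjob. The result is a path of $G_t$, and no subjob
of $V_s$ has been lost. Hence the maximum defining $L_s$ may be restricted to
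paths that begin with an executing subjob of $V_s$, so $L_s$ falls at
rate~$1$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}[Work-Conserving Response Time Bound]
\label{thm:wc}
For every $n$-path collection, every work-conserving schedule on $M\ge n$
dedicated processors satisfies
\begin{equation}
\label{eq:wc}
R_J\le \vol(\pi_*)+\frac{\vol(V_s^c)-\bigl(\vol(\pi_*)-\lambda\bigr)}{M-n+1},
\end{equation}
and in particular Eq.~\eqref{eq:main}.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:progress} with $m(t)=M$, the non-negative function $\Phi$
falls at rate $M-n+1$ until $J$ finishes. So $R_J\le B/(M-n+1)$, which is
Eq.~\eqref{eq:wc}.
\end{proof}

\parlabel{Non-preemptive scheduling.}
Non-preemptive list scheduling is work-conserving and thus satisfies
Eq.~\eqref{eq:main}. This implies~\cite[Corollary~7]{PPP}, which assumes
$n\le M-1$ and has the smaller denominator $M-n$.

\parlabel{Sustainability.}
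Early completions are part of our model, and the right-hand side of
Eq.~\eqref{eq:main} does not increase with $M$. This
gives~\cite[Corollary~8]{PPP}.

\subsection{Example \& Discussion}
\label{sec:example}

The multi-path bound~\cite[Theorem~1]{MultiPath} concerns $n\le M$ disjoint
chains $\gamma_1,\dots,\gamma_n$, where a chain is a subset of a path. It
states that every work-conserving schedule satisfies
\[
R_J\le\vol(\pi_*)+\frac{\vol(V)-\sum_{j}\vol(\gamma_j)}{M-n+1}.
\]
Extending each chain to a path gives a collection with
$\vol(V_s^c)\le\vol(V)-\sum_j\vol(\gamma_j)$, so this follows from
Theorem~\ref{thm:wc}.

Eq.~\eqref{eq:wc} can be strictly better, even if the chains are chosen
optimally. Let $M=2$, and let $G$ consist of the edges $a_1\to a_2$,
$b_1\to b_2$, and $a_1\to x\to b_2$. Give $x$ volume $1$ and all other subjobs
volume $2$. Then $\vol(\pi_*)=5$ and $\vol(V)=9$. With one chain, the
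multi-path bound is at least $5+4/2=7$. With two chains it is at least $6$,
because no two of $a_2$, $x$, and $b_1$ share a path. For the collection
$\{a_1,a_2\},\{b_1,b_2\}$, we have $\lambda=4$ and $\vol(V_s^c)=1$. So
Eq.~\eqref{eq:wc} gives $R_J\le 5$, which is exact for worst-case execution
times.

\section{Path Collection Guarantees}
\label{sec:collection}

Let $w$ be the least number of paths that cover $V$, and let $R_{opt}$ be the
optimal makespan of $J$ for worst-case execution times. The algorithm
of~\cite{PPP} selects such a cover if $w\le M$. Otherwise it builds
$\psi_1,\dots,\psi_M$ by repeatedly adding a path of largest uncovered volume,
and it selects the collection $\psi_{n^*}$ that minimizes Eq.~\eqref{eq:main}.
Its analysis is the standard one for greedy covering, as in~\cite{PPP}.

\begin{cor}[Greedy Collection]
On $M$ dedicated processors, a parallel path progression schedule for the
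selected collection satisfies $R_J\le R_{opt}$ if $w\le M$. If $w>M$, then for
every $n\in\{1,\dots,M\}$,
\[
R_J\le R_{opt}\cdot\left(1+\frac{M}{M-n+1}\Bigl(1-\frac1w\Bigr)^{n}\right).
\]
\end{cor}

\begin{proof}
If $w\le M$, then $V_s^c$ is empty. Otherwise, in each step one of the $w$
covering paths carries at least a $1/w$ fraction of the uncovered volume. So
$\psi_n$ leaves at most $(1-1/w)^n\,\vol(V)$ uncovered. In both cases, apply
Theorem~\ref{thm:main} and $R_{opt}\ge\max\{\vol(\pi_*),\vol(V)/M\}$.
\end{proof}

The choices $n=n^*$ and $n=1$ give the two ratios of~\cite[Theorem~9]{PPP}, the
second being $2-1/w$. They should be read as two separate guarantees, although
they are printed there as a chain of inequalities. For $M=2$ and three
independent subjobs of volumes $2$, $2$, and $1$, the first ratio is $17/9$ and
the second is $5/3$.

\section{Hierarchical Scheduling}
\label{sec:hierarchical}

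In the hierarchical setting of~\cite{PPP}, every job of a sporadic DAG task is
released together with its own reservations. Jobs can therefore be analyzed one
at a time, for an arbitrary relative deadline $D$. In this section, $M$ denotes
the number of reservations of $J$, and $m(t)$ is the number of those that
provide service at time $t$. We only assume that dispatching is
work-conserving, i.e., that $m(t)$ pending subjobs execute, or all of them if
there are fewer. The priority dispatcher of~\cite{PPP} is a special case.

\begin{thm}[Service Condition]
\label{thm:service}
Under work-conserving dispatching, $R_J\le D$ holds if some $n$-path collection
satisfies
\[
\int_0^D\max\{0,\,m(t)-n+1\}\,dt\ \ge\ B.
\]
\end{thm}

\begin{proof}
Suppose that $J$ is unfinished at time $D$. Since $\Phi$ is non-increasing and
$\Phi(0)\le B$, Lemma~\ref{lem:progress} gives $\Phi(D)\le0$. But a subjob that
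is pending at time $D$ has positive weight, so $L_s(D)+W(D)>0$, a
contradiction.
\end{proof}

\subsection{Gang Reservation System}

\begin{cor}[Gang Provisioning~{\cite[Theorem~11]{PPP}}]
If all $M$ reservations provide service simultaneously for at least
$\vol(\pi_*)+\vol(V_s^c)/(M-n+1)$ time units in $[0,D)$, then $R_J\le D$.
\end{cor}

\begin{proof}
The integrand in Theorem~\ref{thm:service} equals $M-n+1$ during these times.
By Eq.~\eqref{eq:B}, the integral is at least $B$.
\end{proof}

\subsection{Ordinary Reservation System}

\begin{cor}[Ordinary Provisioning~{\cite[Theorem~12]{PPP}}]
Suppose that reservation $p$ provides at least $Q_p$ time units of service in
$[0,D)$, for $p=1,\dots,M$. Then $R_J\le D$ if
\[
\sum_{p=1}^{M}Q_p\ge (M-n+1)\,\vol(\pi_*)+\vol(V_s^c)+(n-1)\,D.
\]
\end{cor}

\begin{proof}
The integral in Theorem~\ref{thm:service} is at least $\sum_p Q_p-(n-1)D$,
which is at least $B$ by Eq.~\eqref{eq:B}.
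\end{proof}

The further hypothesis $Q_p\ge\vol(\pi_*)$ of~\cite{PPP} is not needed.

\section{Related Work}
\label{sec:related}

For $n=1$, Eq.~\eqref{eq:wc} is the bound of Graham~\cite{Graham}. Charging
each time step either to the remaining work or to the remaining longest path is
a standard way to prove bounds of this kind. It appears in Blumofe and
Leiserson~\cite{BL} and in the analysis of federated scheduling by Li et
al.~\cite{Li}. Arora et al.~\cite{ABP} use it for a varying number of
processors. We claim no novelty for this technique.

Theorem~\ref{thm:main}, the two-level prioritization, and the provisioning
rules are due to Ueter et al.~\cite{PPP}, who build on the single-path
reservations of~\cite{Reservation}. Our contribution to these results is the
proof, together with the weaker assumptions in Section~\ref{sec:hierarchical}.

He et al.~\cite{LongPaths} proved the bound without priorities when the first
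chain is a longest path, and this restriction was lifted in~\cite{MultiPath}.
Their restricted critical path is the closest precursor of $L_s$. The first and
third cases of Lemma~\ref{lem:progress} correspond to the two cases
in~\cite[Lemma~4]{LongPaths}. There, the cases serve to construct virtual
paths, whose lengths are estimated in further lemmas. Here, they are added up
directly in $\Phi$. We are not aware of an earlier statement of the correction
term $\vol(\pi_*)-\lambda$ in Eq.~\eqref{eq:wc}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The parallel path progression bound follows from one count: among $M+1$ pending
subjobs, at least $M-n+1$ lie outside $n$ chosen paths. Adding the remaining
length of $V_s$ to the potential extends the argument to all work-conserving
schedules and to reservations. The collection that minimizes
Eq.~\eqref{eq:main} can be found by minimum-cost flows~\cite{MultiPath}. We
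leave open whether Eq.~\eqref{eq:wc} can also be minimized efficiently.

\begin{thebibliography}{9}

\bibitem{ABP}
N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton.
Thread scheduling for multiprogrammed multiprocessors.
In \emph{SPAA}, 1998.

\bibitem{BL}
R.~D. Blumofe and C.~E. Leiserson.
Scheduling multithreaded computations by work stealing.
\emph{Journal of the ACM}, 46(5):720--748, 1999.

\bibitem{Graham}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

\bibitem{LongPaths}
Q.~He, N.~Guan, M.~Lv, X.~Jiang, and W.~Chang.
Bounding the response time of DAG tasks using long paths.
In \emph{RTSS}, 2022. arXiv:2211.08800.

\bibitem{MultiPath}
Q.~He, N.~Guan, S.~Zhao, and M.~Lv.
Multi-path bound for DAG tasks.
arXiv:2310.15471, 2023.

\bibitem{Li}
J.~Li, J.-J. Chen, K.~Agrawal, C.~Lu, C.~Gill, and A.~Saifullah.
Analysis of federated and global scheduling for parallel real-time tasks.
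In \emph{ECRTS}, 2014.

\bibitem{PPP}
N.~Ueter, M.~G\"unzel, G.~von~der Br\"uggen, and J.-J. Chen.
Parallel path progression DAG scheduling.
arXiv:2208.11830, 2022. Journal version in
\emph{IEEE Transactions on Computers}, 72(10), 2023.

\bibitem{Reservation}
N.~Ueter, G.~von~der Br\"uggen, J.-J. Chen, J.~Li, and K.~Agrawal.
Reservation-based federated scheduling for parallel real-time tasks.
In \emph{RTSS}, 2018.

\end{thebibliography}

\end{document}
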